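# ON SADDLE POINT AVOIDANCE AND ITS FAILURE FOR NONLINEAR LAGRANGIAN AND PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the gradient method, applied to a nonlinear Lagrangian of order two or to a quadratic penalty function, avoids strict saddle points from almost every starting point. These functions are $C^{1,1}$, but in general not $C^2$ where strict complementarity fails. We prove that the answer is affirmative, with no constraint qualification, under three hypotheses: the data are $C^\infty$, the constant step size is below the reciprocal of an upper bound for the Hessians of the smooth pieces, and the iterates converge R-linearly. The Hessians along the iterates then converge to a positive semidefinite matrix. We show that none of the three hypotheses can be dropped, even for linearly independent linear constraints. In particular, there is a $C^\infty$ problem with two bound constraints for which an open set is attracted to a strict saddle point for all large penalty parameters and all sufficiently small step sizes. For quadratic programs whose penalty function has an $\ell$-Lipschitz gradient, the step size $1/\ell$ is the sharp threshold for avoidance.

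**Key words.** nonlinear Lagrangian, penalty function, gradient method, strict saddle point, second order necessary condition, strict complementarity, asymptotic expansion

**AMS subject classifications.** 90C30, 49J52, 65K05, 37N40

## 1. Introduction.

Penalty and nonlinear Lagrangian methods replace a constrained optimization problem by a sequence of unconstrained ones. If each unconstrained problem is solved to second order stationarity, then, under linear independence of the active gradients, the limit points satisfy the second order necessary condition of the original problem. Such results were obtained by Auslender [2] for penalty functions and by Yang and Huang [20] for nonlinear Lagrangians. In [20, Theorem 5.4] the inner solutions come from an unspecified descent method, and their second order stationarity is a hypothesis. It is natural to ask whether the simplest descent method fulfills this hypothesis by itself.

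For a $C^2$ function with an $\ell$-Lipschitz gradient, the gradient method with a constant step size below $1/\ell$ converges to a strict saddle point only from a null set of starting points [11, 12]; see [18] for longer steps. This covers the nonlinear Lagrangians of [20] of finite order greater than two, when the data are $C^2$. It does not cover order two, the quadratic penalty function, or the augmented Lagrangian for inequality constraints. Their Hessians jump where a constraint is active with a zero multiplier estimate.

The nonsmooth avoidance theorems in [3, 5] require an active manifold, which for constrained problems amounts to strict complementarity. This is a generic property, but it need not hold for a given problem. It is shown in [16] that the projected gradient method can converge to a point with negative curvature in the critical cone. In that example, however, the second order condition on the tangent subspace, which is the one used in [2, 20], still holds. Approximate second order points of general $C^{1,1}$ functions have recently been computed by randomized smoothing [8, 13], but these results do not concern the limits of the gradient method.

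The first goal of this paper is to prove an avoidance theorem without strict complementarity. We assume $C^\infty$ data and a constant step size that is small relative to the Hessians of the smooth pieces. We show that every R-linearly convergent sequence of iterates then has an asymptotic expansion, to all orders, in terms $k^n\lambda^k$ with $\lambda>0$. Such a sequence cannot oscillate across a constraint, except by amounts that decay faster than every geometric sequence. We deduce that, for almost every starting point, R-linear convergence forces the Hessians along the iterates to converge to a positive semidefinite matrix. A byproduct is that the sign of each constraint with a nonzero gradient at the limit eventually becomes constant. Classical identification results [4] assume strict complementarity, and those in [6] dispense with it by confining the active set between two bounds. A parallel theorem is obtained for the damped projected gradient method on a box.

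The second goal is to show that each hypothesis is needed. We construct problems with linearly independent linear constraints in which an open set is attracted to a point with negative curvature on the tangent subspace. This happens in three situations:

- for $C^\infty$ data and arbitrarily small steps;
- for $C^r$ data, with any finite $r\ge2$, arbitrarily small steps, and R-linear convergence;
- for quadratic programs, with a step size exceeding $1/\ell$ by an arbitrarily small factor.

Thus the theorem of [11, 12] is false for $C^{1,1}$ functions, even when all generalized Hessians share a direction of negative curvature. The case of real analytic data with sublinear convergence is left open.

Several of our tools are borrowed. Removing leading terms one at a time is the usual way to obtain expansions for smooth dissipative systems [7], and error bounds are used as in [15]. The difficulty here is that the linearized iteration is only piecewise linear. The examples use stabilization by switching [14], flat oscillating terms of the kind discussed in [1], the reflection map [19], and stable cycles of skew tent maps [17].

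The paper is organized as follows. Section 2 introduces the methods and their common structure. In section 3, we establish the asymptotic expansions. In section 4, we prove the avoidance theorems. In section 5, we construct attracting strict saddle points. The main technical lemma is proved in the appendix.

## 2. Gradient methods and second order conditions.

In this section, we fix the notation and isolate the properties of the iterations that will be used. Consider the problem (P):
$$
\min\ f(x)\quad\text{s.t.}\quad x\in R^p,\quad g_j(x)\le 0,\ j=1,\dots,q .
$$
In sections 2–4, we assume that $f$ and the $g_j$ are $C^\infty$. Let $t^+=\max\{t,0\}$, $t^-=(-t)^+$, and
$$
J(x)=\{j: g_j(x)=0\},\qquad J^+(x)=\{j: g_j(x)>0\}.
$$
For $d\in R^q_+$, the nonlinear Lagrangian of order two (for $f>0$) and the quadratic penalty function are
$$
L(x,d)=\Big(f(x)^2+\sum_j d_j^2g_j^+(x)^2\Big)^{1/2},\qquad Q(x,d)=f(x)+\frac12\sum_j d_j^2g_j^+(x)^2 . \tag{1}
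$$
Both have the form
$$
F(x)=\Psi\big(x,g_1^+(x)^2,\dots,g_q^+(x)^2\big), \tag{2}
$$
where $\Psi$ is $C^\infty$ near $R^p\times R^q_+$. So does the augmented Lagrangian with fixed multipliers, after the $g_j$ are shifted by constants.

The function $F$ is $C^{1,1}$. Its generalized Hessian $\partial^2F(x)$ is the convex hull of the limits of $\nabla^2F(x')$ as $x'\to x$ through points where $\nabla F$ is differentiable [9].

**Definition 2.1.** *A stationary point $x^*$ of $F$ is a strict saddle point if there is $u\in R^p$ such that $u^\top Hu<0$ for all $H\in\partial^2F(x^*)$. A feasible point $x^*$ satisfies the second order necessary condition of* (P) *if there are $\mu_j\ge0$, $j\in J(x^*)$, such that $f+\sum\mu_jg_j$ is stationary at $x^*$ and its Hessian there is positive semidefinite on $\{u:\nabla g_j(x^*)^\top u=0,\ j\in J(x^*)\}$.*

**Theorem 2.2** (see [20, Theorem 5.4]). *Suppose that $\inf f>0$, that $\max\{f,g_1,\dots,g_q\}$ is coercive, and that $\{\nabla g_j(x)\}_{j\in J(x)}$ is linearly independent at every feasible $x$. Let $z$ be feasible and let all components of $d_n$ tend to $+\infty$. Let $\bar x_n$ be a stationary point of $L(\cdot,d_n)$ that is not a strict saddle point and satisfies $L(\bar x_n,d_n)\le f(z)$. Then $\{\bar x_n\}$ is bounded, and its limit points are feasible and satisfy the second order necessary condition of* (P).

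For $I\subset\{1,\dots,q\}$, let $F_I$ be the smooth function obtained from (2) by replacing $g_j^+$ with $g_j$ for $j\in I$ and with $0$ otherwise. We call $I$ *admissible* at $x$ if $J^+(x)\subset I\subset J^+(x)\cup J(x)$. In that case $F_I(x)=F(x)$ and $\nabla F_I(x)=\nabla F(x)$.

Let $\Omega\subset R^p$ be open. We study the gradient method
$$
x_{k+1}=x_k-\alpha\nabla F(x_k) \tag{3}
$$
with $\alpha>0$, under the step size condition
$$
\alpha\nabla^2F_I(x)\prec \mathrm{Id}\quad\text{for all }x\in\Omega\text{ and all }I\text{ admissible at }x. \tag{4}
$$
Suppose that $\{\nabla g_j(x)\}_{j\in J(x)}$ is linearly independent on $\Omega$. Then each admissible piece agrees with $F$ on an open set adjacent to $x$. In this case (4) holds whenever $\nabla F$ is $\ell$-Lipschitz on $\Omega$ and $\alpha\ell<1$.

When the feasible set is a box $\{x: l\le x\le \bar l\}$, with $-\infty\le l_i<\bar l_i\le+\infty$ and projection $\Pi$, we also study the damped projected gradient method
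$$
x_{k+1}=(1-\theta)x_k+\theta\,\Pi\big(x_k-\alpha\nabla f(x_k)\big). \tag{5}
$$
As in [5], the damping makes the iteration locally invertible.

**Definition 2.3.** *A model is a $C^1$ function $\Phi(y,\beta)$ on $R^p\times R^m$, convex in $y$, such that $R^p\times R^m$ is a finite union of full-dimensional polyhedral cones on each of which $\Phi$ is a quadratic form.*

The gradient of a model is Lipschitz and positively homogeneous. We consider iterations $x_{k+1}=T(x_k)$ with the following properties.

(T1) $T(x)=\Theta(x,h_1^+(x),\dots,h_m^+(x))$, where $\Theta$ and the $h_j$ are $C^\infty$.

(T2) Every point of $\Omega$ has a neighborhood on which $\|T(x)-T(x')\|\ge c\|x-x'\|$ for some $c>0$.

Let $x^*$ be a fixed point and $Z=\{j:h_j(x^*)=0\}$. For $j\notin Z$, the function $h_j^+$ is smooth near $x^*$. Taylor's formula therefore gives
$$
T(x^*+y)=x^*+Ay+\sum_{j\in Z}b_j\big(a_j^\top y+R_j(y)\big)^++R_0(y), \tag{6}
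$$
where $a_j=\nabla h_j(x^*)$. Here $R_j$, $j\in Z$, is a smooth function of $y$, and $R_0$ is a smooth function of $y$ and of the $h_j^+(x^*+y)$, $j\in Z$. These smooth functions vanish at the origin together with their first derivatives. Hence $\mathcal R=((R_j)_{j\in Z},R_0)$ satisfies
$$
\|\mathcal R(y)-\mathcal R(y')\|\le C(\|y\|+\|y'\|)\|y-y'\|\quad\text{near }0. \tag{7}
$$
The third property is as follows.

(T3) At every fixed point in $\Omega$, the map $Ay+\sum_{j\in Z}b_j(a_j^\top y+\beta_j)^+$ is the gradient in $y$ of a model, with respect to some inner product on $R^p$.

**Lemma 2.4.** *Properties* (T1)–(T3) *hold for* (3) *under condition* (4). *They hold for* (5) *if $\alpha\|\nabla^2f\|<1$ on $\Omega$ and $0<\theta\le1/3$.*

*Proof.* For (3), property (T1) holds with $h_j=g_j$. By (4) and continuity of the Hessians of the pieces, $T$ is strongly monotone near each point of $\Omega$. This gives (T2).

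Let $\Psi_j$ be the partial derivative of $\Psi$ with respect to its argument $g_j^{+2}$, evaluated at $x^*$. In (6) we have $A=\mathrm{Id}-\alpha\nabla^2F_{J^+(x^*)}(x^*)$ and $b_j=-2\alpha\Psi_ja_j$. Take
$$
\Phi(y,\beta)=\tfrac12y^\top Ay-\alpha\sum_{j\in Z}\Psi_j\big((a_j^\top y+\beta_j)^+\big)^2 .
$$
The Hessians in $y$ of its pieces are $\mathrm{Id}-\alpha\nabla^2F_I(x^*)$ with $I$ admissible. They are positive definite, so (T3) holds.

For (5), use $\Pi(w)=w+(l-w)^+-(w-\bar l)^+$, omitting infinite bounds, to obtain (T1). The map $x\mapsto\Pi(x-\alpha\nabla f(x))$ has local Lipschitz constants below $2$, and $1-\theta\ge2\theta$. This gives (T2).

Let $G=\mathrm{Id}-\alpha\nabla^2f(x^*)\succ0$. The $i$th component of the map in (T3) is $(1-\theta)y_i+\theta\,\partial_t\varphi_i((Gy)_i,\beta_i)$, where $\varphi_i(t,\beta)$ is one of
$$
0,\qquad \tfrac12t^2,\qquad \tfrac12t^2-\tfrac12\big((\beta\pm t)^+\big)^2 .
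$$
Each of these is convex in $t$. The map is thus the gradient of the model $\frac{1-\theta}2y^\top Gy+\theta\sum_i\varphi_i((Gy)_i,\beta_i)$ for the inner product $y^\top Gy'$. ∎

## 3. Asymptotic expansions of linearly convergent iterates.

In this section, we describe R-linearly convergent iterates to all orders. An *exponential polynomial* is a finite sum of sequences $k^n\lambda^kv$, where $n\ge0$ is an integer, $v$ is a vector, and the *base* $\lambda$ is positive.

**Definition 3.1.** *A sequence is expandable if it tends to $0$ and, for every $\nu>0$, differs from some exponential polynomial by $O(\nu^k)$. It is flat if it is $O(\nu^k)$ for every $\nu>0$.*

**Lemma 3.2.** *A real expandable sequence is either flat or eventually of one strict sign, and its positive part is expandable. A $C^\infty$ map vanishing at $0$ takes expandable sequences to expandable sequences.*

*Proof.* If for some $\nu$ the exponential polynomial has a nonzero term with base greater than $\nu$, then its dominant term determines the sign for large $k$. Otherwise the sequence is flat. In both cases the positive part is expandable.

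An expandable sequence decays geometrically, since it tends to $0$. The last assertion therefore follows from Taylor's formula of arbitrarily high order. ∎

The next lemma provides the leading term. Its proof is given in the appendix.

**Lemma 3.3.** *Let $\Phi$ be a model, $\beta(k)$ a polynomial, and $0<\omega<1$. Suppose that*
$$
y_{k+1}=\nabla_y\Phi(y_k,\beta(k))+O(\omega^k),\qquad \limsup_{k\to\infty}\|y_k\|^{1/k}\le1 .
$$
*Then either $\beta=0$ and $y_k\to0$ geometrically, or $k^{-n}(y_k,\beta(k))$ has a nonzero limit for some integer $n\ge0$.*

**Proposition 3.4.** *Let $\Phi$ be a model, $\beta_k$ an exponential polynomial, and $\nu>0$. Suppose that*
$$
y_{k+1}=\nabla_y\Phi(y_k,\beta_k)+O(\nu^k). \tag{8}
$$
*Then, for every $\nu'>\nu$, the sequence $y_k$ differs from an exponential polynomial by $O(\nu'^k)$.*

*Proof.* Let $\Lambda$ be the finite set consisting of the bases of $\beta_k$ and the positive eigenvalues of the Hessians in $y$ of the pieces of $\Phi$. Put $w_k=(y_k,\beta_k)$ and $\lambda=\limsup\|w_k\|^{1/k}$. This number is finite because $\nabla\Phi$ is Lipschitz. If $\lambda\le\nu$, there is nothing to prove.

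Let $\lambda>\nu$. No base of $\beta_k$ exceeds $\lambda$, so $\lambda^{-k}\beta_k$ is a polynomial up to a geometrically decaying error. Apply Lemma 3.3 to $\lambda^{-k}y_k$ and the model $\Phi/\lambda$. Its first alternative contradicts the definition of $\lambda$. Hence, with $t_k=k^n\lambda^k$ for some integer $n\ge0$,
$$
w_k/t_k\to\bar w=(v,\bar\beta)\ne0 .
$$
Dividing (8) by $t_k$ gives $\nabla_y\Phi(\bar w)=\lambda v$. If $\bar\beta\neq0$, then $\lambda$ is a base of $\beta_k$. If $\bar\beta=0$, then $\lambda$ is an eigenvalue of one of the Hessians. Thus $\lambda\in\Lambda$.

For small $w$, we have
$$
\Phi(\bar w+w)=\Phi(\bar w)+\nabla\Phi(\bar w)^\top w+\Phi_1(w).
$$
Here $\Phi_1$ is the model whose pieces are those of $\Phi$ on the cones containing $\bar w$, taken on the corresponding tangent cones. Put
$$
y_k'=y_k-t_kv,\qquad \beta_k'=\beta_k-t_k\bar\beta,\qquad \gamma_k=(\lambda t_k-t_{k+1})v .
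$$
All three sequences are $o(t_k)$. By homogeneity, for large $k$,
$$
y'_{k+1}=\nabla_y\Phi_1(y_k',\beta_k')+\gamma_k+O(\nu^k).
$$
This has the form (8) for the model $\Phi_1(y,\beta)+\gamma^\top y$ with parameter $(\beta,\gamma)$. Its set $\Lambda$ is contained in the previous one.

Repeat the construction as long as the growth rate exceeds $\nu$. The successive pairs $(\lambda,n)$ decrease strictly in the lexicographic order of $\Lambda\times\{0,1,2,\dots\}$. The process therefore stops after finitely many steps, and the remainder is then $O(\nu'^k)$. ∎

**Theorem 3.5.** *Let $T$ satisfy* (T1) *and* (T3). *If $x_{k+1}=T(x_k)$ converges R-linearly to $x^*\in\Omega$, then $x_k-x^*$ is expandable.*

*Proof.* Choose coordinates in which the inner product of (T3) is Euclidean. Add to the model the term $\beta_0^\top y$, with a new parameter $\beta_0$. By (6), $y_k=x_k-x^*$ then satisfies $y_{k+1}=\nabla_y\Phi(y_k,\mathcal R(y_k))$ for large $k$.

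Let $y_k=O(\rho^k)$ and fix $\rho<\rho'<1$. Suppose that $y_k=Y_k+O(\nu^k)$, where $Y_k$ is an exponential polynomial and $\nu\le\rho$. This holds initially with $Y_k=0$ and $\nu=\rho$. By (7),
$$
\mathcal R(y_k)=\mathcal R(Y_k)+O((\rho\nu)^k),
$$
and $\mathcal R(Y_k)$ is expandable by Lemma 3.2. Hence (8) holds with $\rho\nu$ in place of $\nu$. By Proposition 3.4, $y_k$ differs from an exponential polynomial by $O((\rho'\nu)^k)$. Iterating this improvement proves the theorem. ∎

## 4. Convergence analysis in terms of second order necessary conditions.

In this section, we combine the expansions with two null set arguments.

**Proposition 4.1.** *Let $T$ satisfy* (T1) *and* (T2). *For almost every $x_0$ the following holds. If the iterates stay in $\Omega$ and $x_k-x^*$ is expandable for some $x^*\in\Omega$, then*

(i) *$h_j(x_k)$ is eventually of one strict sign, unless both $h_j(x^*)=0$ and $\nabla h_j(x^*)=0$;*

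(ii) *the derivatives $T'(x_k)$ exist and converge to a matrix of spectral radius at most $1$.*

*Proof.* By (T2), the preimage in $\Omega$ of a null set is null. We may therefore discard all orbits that meet a given null set.

Let $B\subset\Omega$ be a ball on which (T2) holds with constant $c$ and on whose closure $\nabla h_j\ne0$. The set $\{x\in B:|h_j(x)|\le t\}$ has measure $O(t)$. Among the points whose orbits stay in $B$, those with $|h_j(T^k(x))|\le\nu^k$ thus form a set of measure $O(c^{-pk}\nu^k)$. Taking $\nu<c^p$, we see that those for which $h_j(T^k(x))$ is flat form a null set. Countably many such balls cover $\{x\in\Omega:\nabla h_j(x)\neq0\}$. Together with Lemma 3.2, this proves (i).

Define $T_I$ by replacing $h_j^+$ with $h_j$ for $j\in I$ and with $0$ otherwise. The derivatives of two locally Lipschitz maps agree almost everywhere on the set where the maps agree. So we may assume that $T'(x_k)=T'_{I_k}(x_k)$ for all $k$, where $I_k=\{j:h_j(x_k)>0\}$.

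Put $D(x)=\{j:h_j(x)=0,\ \nabla h_j(x)=0\}$. By (i), $I_k\setminus D(x^*)$ is eventually a fixed set $I$. Indices in $D(x^*)$ do not affect the derivative at $x^*$, so $T'(x_k)\to T_I'(x^*)$. It remains to exclude, for almost every $x_0$, that $x^*$ belongs to
$$
S_I=\{x\in\Omega: T_I'(x)\text{ has spectral radius greater than }1\}.
$$

Fix $\bar x\in S_I$ and let $A=T_I'(\bar x)$. There are an $A$-invariant splitting $R^p=E_1\oplus E_2$ with $E_1\ne\{0\}$, a number $\epsilon>0$, and norms on $E_1,E_2$ such that
$$
|Av_1|\ge(1+3\epsilon)|v_1|,\qquad |Av_2|\le(1+\epsilon)|v_2|\qquad(v_i\in E_i).
$$
Use the maximum of these two norms on $R^p$. For an open ball $U$ about $\bar x$, let
$$
U_I=\{x\in U:\ h_j(x)\ge0\ \ \forall j\in I\setminus D(\bar x),\quad h_j(x)\le0\ \ \forall j\notin I\cup D(\bar x)\}.
$$
On $U_I$, each $h_j^+$ with $j\notin D(\bar x)$ equals the smooth function that replaces it in $T_I$. For $j\in D(\bar x)$, the Lipschitz constant of $h_j^+$ on $U$ tends to $0$ with the radius of $U$. We can thus choose $U$ so that $T-A$ is $\epsilon$-Lipschitz on $U_I$ and $D(x)\subset D(\bar x)$ for all $x\in U$.

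Consider two distinct orbits that stay in $U_I$. If their difference $v_1+v_2$ satisfies $|v_1|\ge|v_2|$, then this inequality persists and $|v_1|$ grows by a factor of at least $1+2\epsilon$ at every step. This is impossible in a bounded set. Hence the points whose orbits stay in $U_I$ lie on a Lipschitz graph over a subset of $E_2$, which is a null set.

Countably many such balls $U$ cover $S_I$. An orbit as above with $x^*\in S_I\cap U$ eventually stays in $U_I$, by (i) and the inclusion $D(x^*)\subset D(\bar x)$. There are finitely many sets $I$, so (ii) follows. ∎

We can now state the main avoidance result.

**Theorem 4.2.** *Let $F$ be given by* (2) *with $C^\infty$ data, and let* (4) *hold. For almost every $x_0$ the following holds. If the iterates* (3) *stay in $\Omega$ and converge R-linearly to $x^*\in\Omega$, then*

(i) *$g_j(x_k)$ is eventually of one strict sign, unless both $g_j(x^*)=0$ and $\nabla g_j(x^*)=0$;*

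(ii) *the Hessians $\nabla^2F(x_k)$ exist and converge to a positive semidefinite element of $\partial^2F(x^*)$. In particular, $x^*$ is a stationary point that is not a strict saddle point.*

*Proof.* Combine Lemma 2.4, Theorem 3.5, and Proposition 4.1. The symmetric matrices $\mathrm{Id}-\alpha\nabla^2F(x_k)$ converge to a matrix with no eigenvalue greater than $1$, which gives (ii). ∎

*Remark* 4.1. One cannot conclude that all elements of $\partial^2F(x^*)$ are positive semidefinite. For $F(x)=-\frac12x^2+(x^+)^2$ and $0<\alpha<1$, every $x_0>0$ is attracted to $0$, and $\partial^2F(0)=[-1,1]$.

*Remark* 4.2. Convergence to $x^*\in\Omega$ is automatically R-linear if $\nabla^2F_I(x^*)$ is nonsingular for every admissible $I$. Indeed, then $|F(x)-F(x^*)|\le C\|\nabla F(x)\|^2$ near $x^*$. By (4), $F(x_{k+1})\le F(x_k)-\frac\alpha2\|\nabla F(x_k)\|^2$ for large $k$. Hence $F(x_k)-F(x^*)$ and $\nabla F(x_k)$ decay geometrically.

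**Theorem 4.3.** *Let $f$ be $C^\infty$, let $\alpha\|\nabla^2f\|<1$ on $\Omega$, and let $0<\theta\le1/3$. For almost every $x_0$, if the iterates* (5) *stay in $\Omega$ and converge R-linearly to $x^*\in\Omega$, then $x^*$ satisfies the second order necessary condition for minimizing $f$ on the box.*

*Proof.* Being a fixed point, $x^*$ is a Karush–Kuhn–Tucker point. As in Theorem 4.2, $T'(x_k)$ converges to a matrix of spectral radius at most $1$. This matrix is
$$
(1-\theta)\mathrm{Id}+\theta\Pi_N\big(\mathrm{Id}-\alpha\nabla^2f(x^*)\big),
$$
where $\Pi_N$ is the projection onto a set $N$ of coordinates containing every $i$ with $l_i<x_i^*<\bar l_i$. It is block triangular, and $\mathrm{Id}-\theta\alpha[\nabla^2f(x^*)]_{NN}$ is a diagonal block. Hence $[\nabla^2f(x^*)]_{NN}\succeq0$. ∎

For quadratic programs, no assumption on the rate is needed.

**Corollary 4.4.** *Let $f$ be quadratic and the $g_j$ affine. Let $F=Q(\cdot,d)$ have an $\ell$-Lipschitz gradient, and let $\alpha\ell<1$. For almost every $x_0$, if the iterates* (3) *converge, then conclusions* (i) *and* (ii) *of Theorem 4.2 hold.*

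*Proof.* Properties (T1) and (T2) hold on $R^p$. Let $x^*$ be the limit. Near $y=0$, the convex function $\frac12\|y\|^2-\alpha(F(x^*+y)-F(x^*))$ coincides with a model $\Phi(y)$ without parameters. Thus $y_k=x_k-x^*$ satisfies (8) for every $\nu>0$, and it is expandable by Proposition 3.4. Apply Proposition 4.1. ∎

**Corollary 4.5.** *Let the data be $C^\infty$, and let the data and $\{d_n\}$ be as in Theorem 2.2. For each $n$, let $\alpha_n$ satisfy* (4) *for $L(\cdot,d_n)$ on an open convex set $\Omega_n$. For almost every feasible $z$ the following holds. If, for each $n$, the gradient method started at $z$ stays in $\Omega_n$ and converges R-linearly to $\bar x_n\in\Omega_n$, then $\{\bar x_n\}$ is bounded and its limit points satisfy the second order necessary condition of* (P).

*Proof.* Condition (4) on a convex set makes the method monotone, so $L(\bar x_n,d_n)\le L(z,d_n)=f(z)$. Discard the countably many null sets given by Theorem 4.2 and apply Theorem 2.2. ∎

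## 5. Convergence to strict saddle points.

In this section, we show that the hypotheses of Theorem 4.2 on the rate, the smoothness, and the step size are all needed. We consider two cases.

### 5.1. Case 1. Short steps.

Write $x=(s,w)\in R\times R^3$ and $w=(u,y_1,y_2)$. We shall construct a problem
$$
\min\ f(s,u,y_1,y_2)\quad\text{s.t.}\quad -y_1\le0,\ -y_2\le0. \tag{9}
$$
The variable $s$ will act as a clock that releases and reimposes the two bounds periodically. Let
$$
M=\begin{pmatrix}\epsilon&1&1\\1&0&-b\\1&-b&0\end{pmatrix},\qquad \epsilon>0,\ b\ge2. \tag{10}
$$
In this subsection $|\cdot|$ is the maximum norm on $R^3$, and the components of any vector in $R^3$ are called $u,y_1,y_2$.

Let $\Gamma$ act on paths in $R^3$ by leaving the $u$ component unchanged and replacing each other component $\xi(t)$ with $\xi(t)+\sup_{0\le t'\le t}\xi(t')^-$. The projected gradient flow of $-\frac12z^\top Mz-c(t)^\top z$ is the solution of
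$$
z=\Gamma\Big(z_0+\int_0^{\,\cdot}\big(Mz(t)+c(t)\big)\,dt\Big). \tag{11}
$$
Each component moves with its velocity in $Mz+c$, except that $y_i$ remains at $0$ while this velocity is negative. The map $\Gamma$ is Lipschitz in the supremum norm on each interval $[0,t]$. By Picard iteration and Gronwall's inequality, (11) has a unique solution. On bounded intervals it depends in a Lipschitz way on $z_0\in R^3$, on $c\in L^1$, and on uniformly small errors in (11).

**Lemma 5.1.** *There are $\epsilon,b,\varrho>0$ and a $C^\infty$ function $c$ of period $5$ such that $|z_0|\le\varrho$ implies $|z(5)|\le0.9\varrho$.*

*Proof.* Let $I_1=[1,2+1/b]$ and $I_2=[2,3+1/b]$. Put $\bar y_i(t)=\operatorname{dist}(t,R\setminus I_i)$ and $\bar z=(0,\bar y_1,\bar y_2)$. On $[0,5]$, define
$$
c_0=\bar z'-M\bar z-(0,1_{t\notin I_1},1_{t\notin I_2}).
$$
Then $\bar z$ solves (11) with forcing $c_0$ and initial value $0$. For the solution $z$ with the same forcing and $|z_0|\le\varrho$, the difference $\Delta=z-\bar z$ is $O(\varrho)$ on $[0,5]$. Here the constants may depend on $\epsilon$ and $b$.

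The velocity of $y_i$ before reflection is $\bar y_i'-1_{t\notin I_i}+O(\varrho)$, and $\bar y_i'=\pm1$ in $I_i$. So, for small $\varrho$, the component $y_i$ reaches $0$ within time $O(\varrho)$ and stays there until the left end of $I_i$. It is then positive until within $O(\varrho)$ of the right end, after which it vanishes.

Call $u$ free at all times, and call $y_i$ free on $I_i$. Outside three time intervals of length $O(\varrho)$, the free components of $\Delta$ obey the corresponding rows of $\Delta'=M\Delta$ and the other components vanish. During the three intervals, the components that remain free change by $O(\varrho^2)$. Therefore
$$
z(5)=(\mu u_0+O(\varrho^2),0,0),
$$
where $u_0$ is the first component of $z_0$ and $\mu$ is the factor produced by the switched linear system.

We compute the limit of $\mu$ as $\epsilon\to0$ and $b\to\infty$, starting from $u=1$.

- After $[1,2]$ we have $(u,y_1)=(\cosh1,\sinh1)$.
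- The interval $[2,2+1/b]$ leaves $u$ unchanged and produces $y_2=-\sinh^21$. Then $y_1$ is reset to $0$.
- The next unit interval gives $u=\cosh^21-\sinh^31=0.758\ldots$.

Fix $\epsilon$ and $b$ with $|\mu|<0.8$, and then $\varrho$ such that $|z(5)|\le0.85\varrho$. Finally, approximate $c_0$ in $L^1$ by a smooth periodic function. ∎

Fix these data, and let $R_1-1$ bound on $[0,6]$ all solutions of (11) with $|z_0|\le\varrho$. Consider sequences $t_k\in R$, $z_k\in R^3$, and $\tau_k\in(0,\eta]$. We call step $k$ *$\eta$-regular* if
$$
|t_{k+1}-t_k-\tau_k|\le\eta\tau_k,\qquad z_{k+1}=z_k+\tau_k\big(Mz_k+c(t_k)+e_k\big)+(0,n_{k,1},n_{k,2}), \tag{12}
$$
where $|e_k|\le\eta$ and, for $i=1,2$,
$$
n_{k,i}\ge0,\qquad y_i(z_{k+1})\ge-\eta,\qquad n_{k,i}>0\ \Rightarrow\ y_i(z_{k+1})\le\eta. \tag{13}
$$

**Lemma 5.2.** *There is $\eta\in(0,1)$ with the following property. Let $t_0\in5\mathbb Z+[0,2\eta]$, $|z_0|\le\varrho$, and $y_i(z_0)\ge-\eta$. Suppose that step $k$ is $\eta$-regular whenever $t_k\ge t_0$, $|z_k|\le R_1$, and $y_i(z_k)\ge-\eta$ for $i=1,2$. Then all steps are $\eta$-regular and $|z_k|\le R_1$ for all $k$.*

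*Proof.* We may take $t_0\in[0,2\eta]$. Consider the steps up to the first index at which $t_k\ge5$ or $|z_k|>R_1$. They are regular. With $\sigma_k=\sum_{j<k}\tau_j$, we have $t_k-\sigma_k=O(\eta)$. Put
$$
\xi_k=z_0+\sum_{j<k}\tau_j\big(Mz_j+c(t_j)+e_j\big),\qquad N_{k,i}=\sum_{j<k}n_{j,i}.
$$
Then
$$
\Big|N_{k,i}-\max_{j\le k}y_i(\xi_j)^-\Big|\le\eta .
$$
Indeed, the lower bound for $N_{k,i}$ follows from $N_{k,i}\ge0$ and $N_{k,i}\ge N_{j,i}\ge-\eta-y_i(\xi_j)$. The upper bound follows from (13) at the last step with $n_{j,i}>0$.

Thus the step function equal to $z_k$ on $[\sigma_k,\sigma_{k+1})$ solves (11) up to an error $O(\eta)$, and $|z_k-z(\sigma_k)|=O(\eta)$. For small $\eta$, the bound $R_1$ is therefore not exceeded. At the first index with $t_k\ge5$, if there is one, we have $t_k\le5+2\eta$ and $|z_k|\le0.9\varrho+O(\eta)\le\varrho$. The argument can now be repeated. ∎

**Theorem 5.3.** *Let $r\in\{2,3,\dots\}\cup\{\infty\}$. There are a coercive $f\in C^r(R^4)$ with $f\ge1$, a number $\bar d>0$, and an open set $U$ of strictly feasible points of* (9)*, with $0$ in its closure, such that*
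$$
\nabla f(0)=0,\qquad \frac{\partial^2f}{\partial u^2}(0)<0,
$$
*and each of the following methods converges to $0$ from every $x_0\in U$, provided that its step sizes $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$:*

(i) *the gradient method for $L(\cdot,d)$ or $Q(\cdot,d)$, with $d_1,d_2\ge\bar d$ and $\alpha_k\le1/\max\{d_1^2,d_2^2\}$;*

(ii) *method* (5)*, with any $\theta\in(0,1]$ and $\alpha_k\le1/\bar d^{\,2}$.*

*The origin is a strict saddle point of $L(\cdot,d)$ and $Q(\cdot,d)$, and it violates the second order necessary condition of* (9). *If $r$ is finite and the step size is constant, the convergence is R-linear.*

*Proof.* Define
$$
f(s,w)=f_0+V(s)-\tfrac12w^\top Mw+\|w\|^4-a(s)\,c(t(s))^\top w, \tag{14}
$$
where the last term is $0$ for $s\le0$ and
$$
\begin{array}{llll}
V(s)=s^4/8,& t(s)=s^{-2},& a(s)=e^{-1/s}&\text{if }r=\infty,\\[2pt]
V(s)=\kappa s^2/2,& t(s)=-\kappa^{-1}\log s,& a(s)=s^{r+1}&\text{if }r<\infty.
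\end{array}
$$
In the second line $\kappa>0$ will be small, and $a$ is modified for $s>1$ so as to be smooth and bounded.

Then $f$ is $C^r$ and coercive, and we choose $f_0$ so that $f\ge1$. Moreover, $\nabla f(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(V''(0),-M)$. The $u$ direction is tangent to both constraints. In this direction $\nabla^2f(0)$ and all generalized Hessians of $L$ and $Q$ at $0$ have curvature $-\epsilon$. This proves the assertions about the origin.

Each method has the form
$$
x_{k+1}=x_k-\tau_k\nabla f(x_k)+(0,0,\nu_{k,1},\nu_{k,2}),\qquad 0<\tau_k\le\alpha_k .
$$
For $Q$, we have $\tau_k=\alpha_k$ and $\nu_{k,i}=\tau_kD_iy_i^-$ with $D_i=d_i^2$. For $L$, the same formula for $\nu_{k,i}$ holds with $\tau_k=\alpha_kf/L$ and $D_i=d_i^2/f$, evaluated at $x_k$. In both cases $\tau_kD_i\le1$. For (5), we have $\tau_k=\theta\alpha_k$ and $\nu_{k,i}=\theta(y_i-\alpha_k\partial f/\partial y_i)^-$, and the iterates remain feasible.

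Let $\eta$ be given by Lemma 5.2, and put
$$
t_k=t(s_k),\qquad z_k=w_k/a(s_k),\qquad n_{k,i}=\nu_{k,i}/a(s_k).
$$
Suppose that $0<s_k\le\bar s$, $|z_k|\le R_1$, and $y_i(z_k)\ge-\eta$. We show that step $k$ is regular for suitable $\kappa$, $\bar s$, and $\bar d$.

As $\bar s\to0$, uniformly over such points,
$$
\partial_sf=V'(s_k)(1+o(1)),\qquad -\nabla_wf/a(s_k)=Mz_k+c(t_k)+o(1).
$$
Since $-t'V'=1$, for $\tau_k\le1$ we obtain $0<s_{k+1}<s_k$ and
$$
t_{k+1}-t_k=\tau_k(1+o(1)+O(\kappa)),\qquad a(s_k)/a(s_{k+1})=1+\tau_k(o(1)+O(\kappa)).
$$
The terms $O(\kappa)$ are absent when $r=\infty$. Let $C_1$ bound $|Mz+c(t)|+1$ for $|z|\le R_1$. In all three methods $0\le n_{k,i}\le C_1$. Choosing first $\kappa$ and then $\bar s$ small therefore gives (12). We also arrange that $f\le f_0+1$ at these points and that $a(s_k)/a(s_{k+1})\le2$.

Choose $\bar d$ so large that $2\alpha_kC_1\le\eta$ and, in case (i), $D_i\eta\ge C_1$. We verify (13).

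In case (i), if $y_i(z_k)\ge0$, then $n_{k,i}=0$ and $y_i(z_{k+1})\ge-\tau_kC_1\ge-\eta$. If $y_i(z_k)<0$, then
$$
-\eta\le-(1-\tau_kD_i)\eta-\tau_kC_1\le y_i(z_{k+1})\le\tau_kC_1\le\eta .
$$
In case (ii), $y_i(z_{k+1})\ge0$. If $n_{k,i}>0$, then $y_i(z_k)\le\alpha_kC_1$, and so $y_i(z_{k+1})\le2(1-\theta)y_i(z_k)\le\eta$. Thus (13) holds in both cases.

Let
$$
U=\{x:\ 0<s<\bar s,\ \ t(s)\in5\mathbb Z+(0,2\eta),\ \ |w|<\varrho a(s),\ \ y_1>0,\ y_2>0\}.
$$
For $x_0\in U$, Lemma 5.2 shows that all steps are regular and $|w_k|\le R_1a(s_k)$. The iterates are bounded, so $\tau_k/\alpha_k$ is bounded away from $0$. Hence $t_k\to\infty$, $s_k\to0$, and $x_k\to0$. If $r$ is finite and $\alpha_k$ is constant, then $s_k=e^{-\kappa t_k}$ decays geometrically. ∎

*Remark* 5.1. For fixed $d$, condition (4) holds on a ball containing these orbits as soon as the constant step size is small. Taking $r=\infty$ shows that R-linear convergence cannot be dropped from Theorems 4.2 and 4.3. Taking $r$ finite shows that $C^\infty$ cannot be replaced by any $C^r$.

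### 5.2. Case 2. Quadratic programs.

For an unconstrained quadratic function, the gradient method avoids strict saddle points from almost every starting point, whatever the step size. With constraints, the bound in Corollary 4.4 cannot be improved.

**Theorem 5.4.** *For every $\vartheta>0$ there are a quadratic form $f$ and linearly independent linear forms $g_j$ such that $F=f+\frac12\sum_j(g_j^+)^2$ has the following properties:*

(i) *$\nabla F$ is $(1+\vartheta)$-Lipschitz;*

(ii) *$f(u)<0$ for some $u$ with $g_j(u)=0$ for all $j$, so that $0$ is a strict saddle point of $F$;*

(iii) *the gradient method with step size $1$ converges R-linearly to $0$ from every point of a nonempty open cone.*

*Proof.* We construct an unstable block that is stabilized by a periodic sign pattern, then an oscillator, and then couple the two.

*The unstable block.* In $R^3$, let
$$
v=(1.1,\,0.1,\,0),\qquad a_1=(0,\,0.1,\,m),\qquad a_2=(0,\,0.1,\,-m),\qquad 0\le m\le1.
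$$
Put $A_0=vv^\top$, $A_i=A_0+a_ia_i^\top$, and $A_{12}=A_0+a_1a_1^\top+a_2a_2^\top$. Then $A_{12}=\operatorname{diag}(B,2m^2)$, where $B$ is independent of $m$ and $0\prec B\preceq1.24\,\mathrm{Id}$. All four matrices have their eigenvalues in $[0,2]$.

We have $A_1v=(\bar v,m/100)$ and $A_2v=(\bar v,-m/100)$, where $\bar v\in R^2$ is nonzero and independent of $m$. Hence
$$
v^\top A_2A_{12}^NA_1v=\bar v^\top B^N\bar v-10^{-4}m^2(2m^2)^N .
$$
This is positive at $m=0$ and, for large $N$, negative at $m=1$. Fix such an $N$ and a zero $m\in(0,1)$. The matrix $A_2A_{12}^NA_1A_0$ then has rank at most one and trace zero, so it is nilpotent.

Let $n=N+3$ and
$$
G(w)=A_{12}w-a_1(a_1^\top w)^+-a_2(a_2^\top w)^+ .
$$
Since $a_1,a_2$ are independent, we can choose an $n$-periodic sequence $W_k$ with $a_i^\top W_k\ne0$ such that the derivatives of $G$ at $W_0,\dots,W_{n-1}$ are $A_0,A_1,A_{12},\dots,A_{12},A_2$, in this order.

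*The oscillator.* Let $b=3^{n-1}-2/3$ and $\varphi(\zeta)=\zeta/3-(b+1/3)\zeta^+$. The numbers $\zeta_j=2-3^{n-j}$, $j=1,\dots,n$, form a periodic orbit of $\zeta\mapsto4/3+\varphi(\zeta)$. They are negative except for $\zeta_n=1$, so the multiplier of the orbit is $-b\,3^{1-n}\in(-1,0)$.

Extend $\zeta_j$ periodically and put $Z_k=(\zeta_{k+1},\dots,\zeta_{k+n})$. The vectors $Z_0,\dots,Z_{n-1}$ are linearly independent, because the discrete Fourier transform of $(\zeta_j)$ does not vanish. Indeed, at an $n$th root of unity $\omega\ne1$ it is the nonzero geometric sum $-\sum_{j=1}^n3^{n-j}\omega^j$, and at $\omega=1$ it is $2n-(3^n-1)/2\neq0$.

Fix $\lambda\in(0,1)$ with $\lambda b\le\vartheta/2$. Define a linear map $C:R^n\to R^3$ by
$$
CZ_k=\lambda W_{k+1}-G(W_k).
$$

*The coupling.* For $x=(s,z,w)\in R\times R^n\times R^3$, with $\varphi$ acting componentwise and $e=(1,\dots,1)$, let
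$$
T_\epsilon(x)=\big(\lambda s+\epsilon\lambda e^\top z,\ \ \epsilon\lambda se+\lambda\varphi(z)+\epsilon C^\top w,\ \ \epsilon Cz+G(w)\big). \tag{15}
$$
This map equals $Ax-\sum_j\gamma_j(\gamma_j^\top x)^+$ for a symmetric matrix $A$ and $n+2$ linearly independent vectors $\gamma_j$. Thus $T_\epsilon(x)=x-\nabla F(x)$ with
$$
f(x)=\tfrac12x^\top(\mathrm{Id}-A)x,\qquad g_j(x)=\gamma_j^\top x.
$$
For $\epsilon=0$, all linear pieces of $T_\epsilon$ have their eigenvalues in $[-\vartheta/2,2]$. Hence (i) holds for small $\epsilon$. The first coordinate vector $u$ of the $w$ block is orthogonal to all $\gamma_j$ and satisfies $u^\top Au=1.21$. This gives (ii).

For $\epsilon>0$, the scaling $(s,z,w)\mapsto(s,\epsilon z,\epsilon^2w)$ conjugates (15) to
$$
\widetilde T_\epsilon(x)=\big(\lambda s+\epsilon^2\lambda e^\top z,\ \ \lambda se+\lambda\varphi(z)+\epsilon^2C^\top w,\ \ Cz+G(w)\big).
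$$
The map $\widetilde T_0$ has the orbit $x_k=\lambda^k(4/3,Z_k,W_k)$, which avoids all switching hyperplanes. Near $x_0$, its $n$th iterate is linear and block triangular, with eigenvalues $\lambda^n$ (once), $-\lambda^nb\,3^{1-n}$ ($n$ times), and $0$ (three times). So $\lambda^n$ is a simple, strictly dominant eigenvalue with eigenvector $x_0$.

For small $\epsilon$, the product of the same $n$ linear pieces of $\widetilde T_\epsilon$ has a simple, strictly dominant eigenvalue in $(0,1)$. Its eigenvector is close to $x_0$ and follows the same strict sign pattern for $n$ steps. In an adapted norm, a sufficiently narrow open cone about this eigenvector is mapped into itself and contracted by $\widetilde T_\epsilon^{\,n}$. This proves (iii). ∎

*Remark* 5.2. The function (14) is not analytic, and Theorem 5.4 uses long steps. We do not know whether R-linear convergence can be dropped from Theorem 4.2 for real analytic data. Our approach would require a nonoscillation property for sublinearly convergent iterates, of the kind conjectured for analytic gradient flows; see [10].

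## Appendix. Proof of Lemma 3.3.

Let $W(y,\beta)=\frac12\|y\|^2-\Phi(y,\beta)$, and let $\nabla$ denote the gradient in the first variable. By convexity of $\Phi$ in that variable,
$$
W(y+d,\beta)-W(y,\beta)\le\nabla W^\top d+\tfrac12\|d\|^2=-\tfrac12\|\nabla W\|^2+\tfrac12\|d+\nabla W\|^2, \tag{16}
$$
where $\nabla W=\nabla W(y,\beta)$. We first record a fact about scalar sequences.

**Lemma A.1.** *Suppose that $\limsup|e_k|^{1/k}\le1$, that $G_k\ge0$, and that, for large $k$,*
$$
e_{k+1}\le e_k-\tfrac12G_k^2+C\eta_k^2,\qquad |e_k|\le CG_k^2 .
$$
*If $\eta_k=k^a$ with $a\in R$, then $e_k=O(k^{2a})$ and $G_k=O(k^a)$. If $\eta_k$ decays geometrically, then so does $G_k$.*

*Proof.* For some $c\in(0,1)$ and all $k\ge k_0$, we have $e_{k+1}\le(1\pm c)e_k+C\eta_k^2$ with either sign. Iterate the inequality with $1-c$ forward from $k_0$, and the one with $1+c$ backward from infinity. This gives
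$$
-C\sum_{j\ge k}(1+c)^{k-j-1}\eta_j^2\le e_k\le(1-c)^{k-k_0}e_{k_0}+C\sum_{k_0\le j<k}(1-c)^{k-1-j}\eta_j^2 .
$$
The claims follow from these bounds and $G_k^2\le2(e_k-e_{k+1})+2C\eta_k^2$. ∎

We prove Lemma 3.3 in four steps.

*Step* 1. *Polynomial growth.* At each $y$ we have $W(y,0)=\frac12y^\top By$ and $\nabla W(y,0)=By$ for one of finitely many symmetric matrices $B$. Hence $|W(y,0)|\le C\|\nabla W(y,0)\|^2$.

If $N\ge0$ and $\deg\beta\le N$, then $y_{k+1}-y_k=-\nabla W(y_k,0)+O(k^N)$. By (16) and Lemma A.1,
$$
W(y_k,0)=O(k^{2N}),\qquad y_k=O(k^{N+1}). \tag{17}
$$
Let $n\ge0$ be the least integer such that $(y_k,\beta(k))=o(k^{n+1})$. Then $\deg\beta\le n$, so (17) holds with $N=n$. Put
$$
z_k=k^{-n}y_k,\qquad d_k=z_{k+1}-z_k,\qquad \bar\beta=\lim k^{-n}\beta(k),\qquad W_0=W(\cdot,\bar\beta).
$$
We have $z_k=o(k)$ and $W(z_k,0)=O(1)$. Since $|W_0(z)-W(z,0)|\le C(1+\|z\|)$, it follows that $W_0(z_k)=o(k)$.

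Let $\epsilon_k=(1+1/k)^n-1$. For a suitable vector $\beta'$, we have $k^{-n}\beta(k)=\bar\beta+\epsilon_k\beta'+O(k^{-2})$. The recurrence becomes
$$
d_k=-\nabla W(z_k,\bar\beta+\epsilon_k\beta')-\epsilon_kz_{k+1}+r_k,\qquad r_k=O(k^{-2}). \tag{18}
$$
If $n=0$, then $\epsilon_k=0$ and $r_k=O(\omega^k)$. In all cases,
$$
\|d_k+\nabla W_0(z_k)\|\le C(1+\|z_{k+1}\|)/k\to0. \tag{19}
$$

*Step* 2. *Convergence of the values.* At each point, the value and gradient of $W_0$ are those of one of finitely many quadratic functions. If such a function has no critical point, its gradient is bounded away from $0$. Otherwise it has a single critical value, from which it differs by at most a multiple of the squared norm of its gradient. So there is a finite set $\mathcal V$ such that
$$
\min\{1,\operatorname{dist}(W_0(z),\mathcal V)\}\le C\|\nabla W_0(z)\|^2\quad\forall z .
$$
By (16) and (19),
$$
W_0(z_{k+1})-W_0(z_k)\le-c\min\{1,\operatorname{dist}(W_0(z_k),\mathcal V)\}+o(1).
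$$
Hence $W_0(z_k)$ crosses any level outside $\mathcal V$ upward only finitely often, and so it has a limit in $[-\infty,+\infty]$. A limit outside $\mathcal V$ would force a linear decrease, contrary to $W_0(z_k)=o(k)$. Thus $W_0(z_k)\to W^*\in\mathcal V$, and $e_k=W_0(z_k)-W^*$ satisfies $|e_k|\le C\|\nabla W_0(z_k)\|^2$ for large $k$.

If $n=0$, then (16) and Lemma A.1 show that $d_k$ decays geometrically. So $y_k$ converges geometrically and $\beta$ is constant, which proves the lemma in this case.

From now on let $n\ge1$. By (16), (19), and Lemma A.1, for $0\le a<1$,
$$
z_k=O(k^a)\quad\Longrightarrow\quad e_k=O(k^{2a-2}). \tag{20}
$$

*Step* 3. *A second energy estimate.* For $\epsilon>0$ define
$$
E(z,\epsilon)=\frac{W(z,\bar\beta+\epsilon\beta')-W^*}{\epsilon}+\frac12\|z\|^2 .
$$
We have $\frac12\|z_{k+1}\|^2-\frac12\|z_k\|^2\le z_{k+1}^\top d_k$. Combining this with (16) and (18) yields
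$$
\epsilon_k\big[E(z_{k+1},\epsilon_k)-E(z_k,\epsilon_k)\big]\le r_k^\top d_k-\tfrac12\|d_k\|^2\le\|r_k\|^2-\tfrac14\|d_k\|^2 .
$$
On the other hand,
$$
E(z,\epsilon)=\frac{W_0(z)-W^*}{\epsilon}+\int_0^1\nabla_\beta W(z,\bar\beta+t\epsilon\beta')^\top\beta'\,dt+\frac12\|z\|^2 .
$$
The integral is $O(1+\|z\|)$ for bounded $\epsilon$, and it is Lipschitz in $\epsilon$ uniformly in $z$. Moreover,
$$
\epsilon_k\sim n/k,\qquad \epsilon_k-\epsilon_{k+1}=O(k^{-2}),\qquad \epsilon_{k+1}^{-1}-\epsilon_k^{-1}=O(1).
$$
Consequently,
$$
E(z_{k+1},\epsilon_{k+1})\le E(z_k,\epsilon_k)-ck\|d_k\|^2+C|e_{k+1}|+Ck^{-2}.
$$
Summing these inequalities, we obtain
$$
\|z_K\|^2+\sum_{k<K}k\|d_k\|^2\le C\Big(1+K|e_K|+\sum_{k\le K}|e_k|\Big). \tag{21}
$$
Since $e_k$ is bounded, (21) gives $z_k=O(k^{1/2})$. Then (20) gives $e_k=O(k^{-1})$, and (21) gives $z_k=O(k^{1/4})$. One more use of (20) gives $e_k=O(k^{-3/2})$. By (21), $\{z_k\}$ is bounded and $\sum k\|d_k\|^2<\infty$.

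*Step* 4. *Convergence of $z_k$.* Let $z$ be a limit point of $\{z_k\}$. Since $\sum k\|d_k\|^2<\infty$, as $K\to\infty$ we have
$$
\sum_{K\le k\le2K}\|d_k\|\to0,\qquad \min_{K\le k\le2K}k\|d_k\|\to0 .
$$
So there is a subsequence along which $z_k\to z$ and $kd_k\to0$. We may assume that the points $(z_k,\bar\beta+\epsilon_k\beta')$ of this subsequence lie in one cone of the model. On that cone $\nabla W(y,\beta)=By+D\beta$ with $B$ symmetric. By (18),
$$
Bz_k+D\bar\beta=-\epsilon_k(D\beta'+z_{k+1})+o(\epsilon_k).
$$
Passing to the limit gives $Bz+D\bar\beta=0$. The left-hand side therefore equals $B(z_k-z)$, and dividing by $\epsilon_k$ shows that $z+D\beta'$ is in the range of $B$.

The kernel and range of $B$ meet only in $0$, so these two conditions determine $z$. There are finitely many cones, and hence finitely many limit points. As $\{z_k\}$ is bounded and $d_k\to0$, it converges. Finally, the limit of $k^{-n}(y_k,\beta(k))$ is nonzero by the minimality of $n$. ∎
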